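# Weakly-Supervised Disentanglement Without Invertibility: One Number per Frame Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning factors of variation from sparse changes assume that the observations determine the factors. We show that the decoder can be identified even if each frame is a single number that mixes arbitrarily many factors. The factors may be dependent, and it is unknown how many exist, which change, and how many change at once. Each factor must sometimes change alone. First, we prove that scalar decoders with nonvanishing partial derivatives are identifiable, up to coordinate-wise reparameterization, from the law of $O(d^2\log d)$ consecutive frames, where $d$ is the number of factors. Fewer than $d$ frames do not suffice. Second, we remove monotonicity: for generic smooth decoders with two suitable unambiguous observations, $3d+1$ frames are enough. Finally, for Markov dynamics with pauses, we show that unknown noise does not affect identifiability from the whole sequence. One random bit per frame is then sufficient.

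## 1 Introduction

Locatello et al. (2020) proposed to learn disentangled representations by watching an environment in which only some factors change between observations. Their identifiability theorem needs no annotation of the changed factors. It does need the decoder $g$, which maps factors to observations, to be a diffeomorphism onto its image.

This assumption fails whenever the environment has more degrees of freedom than the sensor. A power meter reports one number for many appliances (Hart, 1992). An answer to a test question is one bit that depends on many abilities. Watching for longer does not restore invertibility. If one factor changes per step, then $N$ scalar readings depend on $N+d-1$ unknowns.

We show that sparse changes identify the decoder nonetheless. To see why, let $g$ be increasing on $[0,1]^2$, so that its smallest and largest readings reveal the state. One route between these states is
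$$(0,0)\to(s,0)\to(s,t)\to(1,t)\to(1,1).$$
The three middle readings depend on two parameters, so they lie on a surface in $\mathbb R^3$. This surface is the graph of $g$ in the coordinates $g(s,0)$ and $g(1,t)$, and each of these coordinates depends on one factor. The difficulty is that the data mix this route with all others and carry no labels.

Our contributions are:

- We prove identifiability in every observation dimension, for dependent factors and unknown changes (Theorem 1). The global conclusion covers all scalar decoders with nonvanishing partial derivatives, without a genericity assumption.
- We extend the result to unknown, state-dependent noise, including binary observations (Theorem 2).
- For the dynamics of Locatello et al. (2020), we give conditions under which the latent process and its posterior are identified too (Theorem 3).
- We show that the number of frames must grow at least linearly with $d$ (Proposition 2).

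## 2 Related work

Nonlinear factors cannot be identified from independent observations alone (Hyvärinen & Pajunen, 1999). Guarantees based on sparse change now cover heavy-tailed transitions (Klindt et al., 2021), causal variables (Brehmer et al., 2022), sparse mechanisms (Lachapelle et al., 2024), and interventions on unknown subsets (Li et al., 2025). All assume an injective decoder. Hälvä et al. (2021) allow unknown additive noise after an injective decoder. Hu & Shum (2012) and Zheng et al. (2025) allow general noise, but require injective conditional expectation operators.

The closest work is Chen et al. (2024), who allow a non-invertible decoder. They assume that the state is a function of a finite window of observations, and that the factors are conditionally independent given the past. They identify the factors but not the decoder. We make neither assumption, and the first fails for our scalar decoders. Results with more sources than sensors are classical for linear mixing of independent sources (Eriksson & Koivunen, 2004). Takens (1981) uses a scalar observable, but treats deterministic dynamics and recovers the state only up to a diffeomorphism.

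Our problem is also a continuous form of scenery reconstruction along a random walk. On the Boolean cube, reconstruction can fail (Gross & Grupel, 2019). Three of our tools have precedents. Conditioning on unambiguous observations resembles identification at infinity (Chamberlain, 1986) and anchor words (Arora et al., 2012). Linear combinations of temporal correlations are used by Finucane et al. (2014). Our genericity argument is the parameter count of Sauer et al. (1991).

## 3 Generative models

**Latent space.** Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$ with $d\ge2$, where each $\mathcal Z_i$ is $[0,1]$ or a circle with normalized Lebesgue measure. A *line* is obtained by varying one factor and fixing the others. The latent process is $z^0,z^1,\dots$, and frame $t$ is $x^t=g(z^t)\in\mathbb R^m$, for any $m\ge1$.

**Weakly-supervised dynamics.** A *word* $w=(A_1,\dots,A_n)$ is a sequence of subsets of $[d]$. A path $z^0,\dots,z^n$ follows $w$ if $z_i^t=z_i^{t-1}$ for all $i\notin A_t$. The word divides the history of each factor into *runs*, the maximal intervals of frames within which the word does not change that factor. Paths following $w$ are parameterized by one value per run. The word is *simple* if every $A_t$ is a singleton. We assume:

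**(M)** For every $n$, the law of $(z^0,\dots,z^n)$ is a sum, over words $w$, of measures with bounded densities on the paths following $w$. For simple words, the density is also bounded away from zero.

The main example is the *resampling model*, which iterates the model of Locatello et al. (2020). The factors start independently with laws $\mu_i$. At each step a set $A\sim p$ is drawn independently, and the factors in $A$ are redrawn from their laws. Condition (M) holds if the $\mu_i$ have densities bounded above and away from zero, and $p(\{i\})>0$ for all $i$. Condition (M) also permits dependent factors, state-dependent changes and non-Markov dynamics.

**Decoders.** We replace invertibility by two conditions.

**(R)** The decoder $g$ is $C^1$. On every line, its derivative along the line is nonzero almost everywhere.

**(A)** There are observations $x^-,x^+$, called *anchors*, with unique preimages $a,b$. These satisfy $a_i\ne b_i$ for all $i$.

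A scalar $C^1$ decoder on $[0,1]^d$ with nowhere vanishing partial derivatives satisfies both conditions. Its anchors are its minimum and maximum.

**Disentanglement.** A map $\psi$ is *coordinate-wise* if $\psi(v)_{\pi(i)}=\varphi_i(v_i)$ for a permutation $\pi$ and univariate maps $\varphi_i$. A learned decoder $\hat g$ is disentangled if $\hat g=g\circ\psi$ for a coordinate-wise homeomorphism $\psi$. Each learned coordinate then controls exactly one true factor. As in Lachapelle et al. (2023), we distinguish this from its local version.

## 4 Identifiability

Call $g$ *asymmetric* if both of the following hold:

1. Every coordinate-wise $C^1$ diffeomorphism $\theta$ between open boxes of $\mathcal Z$ with $g\circ\theta=g$ is the identity.
2. For every $i$ and $s\ne s'$, the restrictions of $g$ to $z_i=s$ and to $z_i=s'$ do not agree on any nonempty open set of the remaining factors.

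**Theorem 1.** *Consider two models, with decoders $g$ and $\hat g$ and with $d$ and $\hat d$ factors, that satisfy (M), (R) and (A) with the same anchors. Suppose their first $N\ge2\max(d,\hat d)+1$ frames have the same joint law.*

*(a) Then $d=\hat d$. Every point of an open dense subset of $\hat{\mathcal Z}$ has a neighborhood on which $\hat g=g\circ\psi$, for a coordinate-wise $C^1$ diffeomorphism $\psi$ onto an open subset of $\mathcal Z$.*

*Moreover, $\hat g=g\circ\psi$ for a single coordinate-wise homeomorphism $\psi:\hat{\mathcal Z}\to\mathcal Z$ in each of the following cases.*

*(b) Both decoders are asymmetric, and $N\ge3d+1$.*

*(c) Both decoders are injective on every line, and $N\ge3dM$. Here $M=\lfloor\log_2d!\rfloor+1$ if $m=1$, and $M=d!$ otherwise.*

**Proposition 1.** *Outside a meagre subset of $C^\infty(\mathcal Z,\mathbb R^m)$, every decoder satisfies (R) and is asymmetric. If $m=1$ and all factors are circles, then outside a meagre set its minimum and maximum are also anchors.*

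**Discussion.** The extreme values of a scalar decoder are the endpoints of the support of $x^0$. When they serve as anchors, the two models share them automatically. Part (c) therefore applies to any two scalar $C^1$ decoders with nowhere vanishing partial derivatives. Part (b) needs no monotonicity: one generic measurement of $d$ angles is identified from $3d+1$ frames.

Condition (A) cannot be dropped. Take uniform angles, resample one per step, and let $g(z)=\cos(z_1+\dots+z_d)$. The frames are then independent, with a law that does not depend on $d$.

Theorem 1 and the theorem of Locatello et al. (2020) use different data. Theirs needs only pairs and does not require factors to change alone. Ours needs longer sequences and occasional single changes. In return, it dispenses with invertibility, independence, and knowledge of the number of changes.

## 5 Further results

### 5.1 Is one noisy bit per frame enough?

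Suppose the latent process is a time-homogeneous Markov chain with transition operator $K$. We observe $y^0,y^1,\dots\in\mathbb R^m$, conditionally independent given the chain. The conditional law of $y^t$ depends only on $z^t$, has mean $g(z^t)$, and has a uniformly bounded first absolute moment. It is otherwise arbitrary and unknown. We assume:

**(P)** $\|(I-K)^r\|\to0$ as $r\to\infty$, in operator norm on bounded measurable functions.

This holds for every resampling model with $p(\emptyset)>0$. It also holds for every chain that stays in place with probability at least some $h>1/2$, from every state.

**Theorem 2.** *If two such models satisfy (P) and give the same law to $(y^t)_{t\ge0}$, then they give the same law to their noiseless frames. Hence the conclusions of Theorem 1 hold under its assumptions on the dynamics and decoders.*

In particular, let $y^t$ be a bit with success probability $g(z^t)$, where $g$ is $C^1$ with nonvanishing partial derivatives. Among such models satisfying (M) and (P), the law of the bit sequence determines $d$ and determines $g$ up to a coordinate-wise homeomorphism.

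### 5.2 Is the posterior identified as well?

Call the $2^d$ points with $z_i\in\{a_i,b_i\}$ for all $i$ the *vertices*.

**Theorem 3.** *In case (c) of Theorem 1, suppose that both models are resampling models and that $g$ takes distinct values at the vertices. Then $(\psi(\hat z^t))_{t\ge0}$ has the law of $(z^t)_{t\ge0}$.*

Thus $\psi$ maps the learned posterior, given any set of frames, to the true posterior. The factors remain uncertain, but that uncertainty is identified.

### 5.3 Could pairs suffice?

**Proposition 2.** *Let $d\ge3$, and let one uniform factor in $[0,1]^d$ be resampled at each step. There are two smooth scalar decoders with positive partial derivatives whose first $d-1$ frames have the same law, but which are not related by a coordinate-wise homeomorphism.*

For this class of decoders, the worst-case number of frames therefore lies between $d$ and $O(d^2\log d)$.

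## 6 Conclusion

Sparse changes can identify a nonlinear decoder even when a window of observations does not determine the state. Any number of dependent factors can be separated through one scalar measurement, or through one noisy bit. These are statements about population laws. The proof uses rare visits near the anchors and gives no sample complexity bound. Efficient estimation remains open, as does the case of factors that never change alone.

## A Proof of Theorem 1

Hats denote objects of the second model. The hypotheses are symmetric, so each statement below also holds with the models exchanged.

A word is *covering* if $\bigcup_tA_t=[d]$. In a covering word, the first and last runs of each factor are distinct. We call all other runs *free*. Fix the first runs at $a$ and the last runs at $b$. Let $\Omega_w$ be the space of values of the free runs, and let
$$G_w:\Omega_w\to(\mathbb R^m)^{n+1}$$
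give the frames of the resulting path. Let $\nu_w$ be the image of Lebesgue measure under $G_w$. Step $t$ leads from frame $t-1$ to frame $t$, and for each $i\in A_t$ it ends one run and starts another. A simple covering word thus has $n-d$ free runs.

An interior point of $\Omega_w$ is *regular* if $\partial_ig(z^t)\ne0$ whenever frame $t$ lies in a free run of factor $i$. Regular points form an open set. It has full measure by (R) and Fubini's theorem.

A *cyclic* word repeats $(\{\pi(1)\},\dots,\{\pi(d)\})$ a total of $L\ge2$ times, for some order $\pi$. It has length $n=Ld$, and its free runs occupy the frames $[s,s+d-1]$ for $1\le s\le n-d$. A point of $\Omega_w$ amounts to an arbitrary choice of the states at times $d,2d,\dots,(L-1)d$.

The proof has five steps:

1. We condition on starting and ending near the anchors.
2. We separate simple words from the others by dimension.
3. We recognize cyclic words by their tangent spaces, which gives (a).
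4. We glue the local maps for asymmetric decoders, which gives (b).
5. We treat decoders that are injective on lines, which gives (c).

**Step 1.** Let $\max(d,\hat d)\le n\le N-1$. We claim that every simple covering word $\hat w$ of the second model satisfies
$$\hat\nu_{\hat w}\le C\sum_{w\text{ covering}}\nu_w\tag{1}$$
for some constant $C$.

Put $U_\varepsilon=\{z:|g(z)-x^-|<\varepsilon\}$ and $V_\varepsilon=\{z:|g(z)-x^+|<\varepsilon\}$, and let $q_\varepsilon>0$ be the product of their measures. By (A) and compactness, these sets shrink to $a$ and $b$. For small $\varepsilon$, their projections on each factor are disjoint. Only covering words can then lead from one to the other.

For a covering word, $z^0$, $z^n$ and the free runs are separate parameters. Draw them independently and uniformly from $U_\varepsilon$, $V_\varepsilon$ and $\Omega_w$, and let $\nu_w^\varepsilon$ be the law of the frames. By continuity of $g$, we have $\nu_w^\varepsilon\to\nu_w$ weakly.

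Let $P_\varepsilon$ be the common law of the frames, restricted to the event that $|x^0-x^-|<\varepsilon$ and $|x^n-x^+|<\varepsilon$. By (M), there are positive constants $c,C'$ independent of $\varepsilon$ with
$$c\,\hat q_\varepsilon\,\hat\nu^\varepsilon_{\hat w}\le P_\varepsilon\le C'q_\varepsilon\sum_{w\text{ covering}}\nu^\varepsilon_w.$$
Exchanging the models and comparing total masses shows that $q_\varepsilon/\hat q_\varepsilon$ is bounded. Divide by $\hat q_\varepsilon$ and let $\varepsilon\to0$ to obtain (1).

**Step 2.** Let $w$ be a covering word without empty sets. Let $t$ be its last step with $|A_t|\ge2$, or let $t=1$ if $w$ is simple. We claim that at regular points
$$\operatorname{rank}DG_w\ge n-d+|A_t|-1.\tag{2}$$

Select one free run from each step $s<t$ that starts a free run. Also select all free runs that start at step $t$ or later. There are only $d$ last runs, so we have selected at least $(t-1)+(|A_t|+n-t)-d$ runs.

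Consider a nonzero variation of the selected runs. If it involves a run starting before $t$, take the earliest such run. At its first frame no other run varies, so that observation has nonzero variation. Otherwise, all varied runs are ended by steps after $t$, and these steps are singletons. Take the varied run that ends last. At its last frame no other run varies, with the same conclusion. This proves (2).

We also use the following fact. If $DG_w$ has rank at least $\rho$ almost everywhere, then $\nu_w$ vanishes on sets of zero $\rho$-dimensional Hausdorff measure. Indeed, near almost every point, some projection of $G_w$ to $\mathbb R^\rho$ is a submersion, and the projection of such a set is Lebesgue null.

Now let $\hat w$ be cyclic, and let $E$ consist of the sequences in $\hat G_{\hat w}(\hat\Omega_{\hat w})$ with no two consecutive frames equal. Every step of $\hat w$ starts or ends a free run, and by (R) the level sets of $\hat g$ on a line are null. Hence $\hat\nu_{\hat w}(E)=1$. The set $E$ has Hausdorff dimension at most $n-\hat d$. Also, $\nu_w(E)=0$ whenever $w$ contains an empty set.

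If $\hat d>d$, take $n=2\hat d$. Then (2) gives $\nu_w(E)=0$ for all covering $w$, contradicting (1). By symmetry, $d=\hat d$.

For any cyclic $\hat w$ of length $n\le N-1$, (2) now gives $\nu_w(E)=0$ unless $w$ is simple. By (1), almost every point of $\hat\Omega_{\hat w}$ is therefore mapped into the compact set on the right of the following inclusion. By continuity, every point is:
$$\hat G_{\hat w}(\hat\Omega_{\hat w})\subseteq\bigcup_{w\text{ simple, covering}}G_w(\Omega_w).\tag{3}$$

**Step 3.** Fix a cyclic $\hat w$ of length $n\le N-1$. Let $B$ be the union, over simple covering $w$, of the images under $G_w$ of the non-regular points. The set $B$ is compact. It has zero $(n-d)$-dimensional Hausdorff measure, because the $G_w$ are Lipschitz. Its preimage under $\hat G_{\hat w}$ is thus closed and null. Let $O$ be the open dense set of regular points outside this preimage.

Cover the regular points of each simple covering $w$ by countably many closed boxes $Q$ of regular points, on a neighborhood of which $G_w$ has a $C^1$ left inverse. By (3), the closed sets $\hat G_{\hat w}^{-1}(G_w(Q))$ cover $O$. By Baire's theorem, the union of their interiors is dense in $O$. So near every point of an open dense set,
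$$\hat G_{\hat w}=G_w\circ\Psi\tag{4}$$
for some simple covering $w$ and a $C^1$ map $\Psi$ between regular points. Both $\hat G_{\hat w}$ and $G_w$ are immersions of dimension $n-d$ there. Hence $\Psi$ is a local diffeomorphism, and the two derivatives have the same range $T$.

Let $T[s,t]$ consist of the vectors in $T$ that vanish at all frames outside $[s,t]$. In a simple word, free runs have distinct first frames and distinct last frames. As in Step 2, a nonzero variation changes the first frame of its earliest run and the last frame of its latest-ending run. Therefore
$$T[s,t]=DG_w\big(\operatorname{span}\{\text{free runs contained in }[s,t]\}\big),\tag{5}$$
and the same holds for $\hat w$.

By (5), the two words have equally many free runs inside every interval. By inclusion–exclusion, their free runs occupy the same intervals, namely $[s,s+d-1]$. So the factor that $w$ changes at step $s\le n-d$ is next changed at step $s+d$, and $w$ is cyclic. Each interval $[s,s+d-1]$ contains exactly one free run. By (5), $D\Psi$ is therefore diagonal when runs are indexed by their first frames.

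This proves the first statement below. The second follows from it by density and compactness.

**(F1)** Near every point of an open dense subset of $\hat\Omega_{\hat w}$, (4) holds with $w$ cyclic and with $\Psi$ a local diffeomorphism that acts separately on each run.

**(F2)** The frames of every path from $\hat a$ to $\hat b$ following $\hat w$ are also produced by a path from $a$ to $b$ following some cyclic word.

Take $L=2$. The free runs are then the coordinates of the state at time $d$. Frame $d$ of (4) reads $\hat g=g\circ\psi$ with $\psi$ coordinate-wise. This proves (a).

**Step 4.** Suppose both decoders are asymmetric. Let $D$ be the open dense set of interior points near which a map as in (a) exists. If $\psi$ and $\psi'$ are two such maps near a point, then $\psi'\circ\psi^{-1}$ preserves $g$ and is the identity. The local maps therefore define one continuous open map $\psi:D\to\mathcal Z$, with a locally constant permutation.

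Apply (F1) with $L=3$ and the order $1,\dots,d$. The parameters are the states $v$ and $v'$ at times $d$ and $2d$. For $0\le j\le d$, the state at time $d+j$ is
$$h_j=(v'_{\le j},v_{>j}).$$
All its runs are free. The matching state of the first model is thus a coordinate-wise local diffeomorphism of $h_j$, and by uniqueness it equals $\psi(h_j)$.

In particular, the permutations at $v$ and $v'$ agree for a dense set of pairs. The permutation is hence constant on $D$, and we relabel so that it is the identity. We also obtain
$$\psi(h_j)=\big(\psi(v')_{\le j},\psi(v)_{>j}\big)\tag{6}$$
for a dense set of pairs. By continuity, (6) holds whenever $v,v',h_j\in D$.

Let $v,v'\in D$ satisfy $v_j=v'_j$, so that $h_j=h_{j-1}$. If this point lies in $D$, then (6) for $j$ and for $j-1$ gives $\psi(v')_j=\psi(v)_j$. Otherwise, an arbitrarily small perturbation preserving $v_j=v'_j$ moves the point into $D$, and continuity gives the same equality. So $\psi(v)_j=\varphi_j(v_j)$, where $\varphi_j$ is continuous and open on the projection $D_j$ of $D$. The set $D_j$ is open and dense. By continuity, $\hat g(v)=g(\varphi_1(v_1),\dots,\varphi_d(v_d))$ on all of $\prod_jD_j$.

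Suppose $s$ and $s'$ are cluster values of $\varphi_j$ at the same point. Then the restrictions of $g$ to $z_j=s$ and $z_j=s'$ agree on the open set $\prod_{i\ne j}\varphi_i(D_i)$, so $s=s'$. Since $\mathcal Z_j$ is compact, $\varphi_j$ extends continuously. Thus $\hat g=g\circ\psi$ everywhere.

Exchanging the models gives $g=\hat g\circ\chi$. On a dense open set, $\chi\circ\psi$ is a coordinate-wise local diffeomorphism preserving $\hat g$. It is the identity there, and hence everywhere. The same holds for $\psi\circ\chi$. This proves (b).

**Step 5.** Suppose both decoders are injective on lines. For an order $\pi$ and a state $u$, consider the cyclic path that visits $a,u,b$ at times $0,d,2d$. Call its frames $(x^0,\dots,x^{2d})$ the *record* of $u$. Let $\Gamma_\pi$ be the set of all records for the order $\pi$. The frames $x^1,\dots,x^d$ determine $u_{\pi(1)},\dots,u_{\pi(d)}$ in succession, and so determine the whole record. We claim:
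$$\text{any }M\text{ records in one }\hat\Gamma_\tau\text{ lie in a common }\Gamma_\pi.\tag{7}$$

To see this, let the records belong to $v^1,\dots,v^M$. Apply (F2) to the cyclic path with order $\tau$ that visits
$$\hat a,v^1,\hat b,\ \hat a,v^2,\hat b,\ \dots,\ \hat a,v^M,\hat b$$
at the multiples of $d$. Its length is $(3M-1)d\le N-1$. The matching path uses one order $\pi$ throughout. By (A), it visits $a$ and $b$ at the corresponding times. This proves (7).

We next find orders with
$$\hat\Gamma_\tau\subseteq\Gamma_\pi.\tag{8}$$
If $M=d!$, fix any $\tau$. If (8) failed for every $\pi$, one witness for each $\pi$ would contradict (7).

Now let $m=1$. All factors are then intervals, and each decoder is strictly monotone in each factor, in a direction that is constant by continuity. Reflect factors so that both decoders increase. Use the extreme values as anchors, so that $a=\hat a=(0,\dots,0)$ and $b=\hat b=(1,\dots,1)$.

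We show that if $\Gamma_\pi\ne\Gamma_\sigma$, there are records $r\in\Gamma_\pi$ and $r'\in\Gamma_\sigma$ that no $\Gamma_\rho$ contains together. There are two cases.

- The two sets have the same prefixes $(x^0,\dots,x^d)$. Take two different records with the same prefix. No $\Gamma_\rho$ contains both, since the prefix determines the record.
- Otherwise, take the least $j$ for which the sets of prefixes $(x^0,\dots,x^j)$ differ. For each order, the values of $x^j$ that extend a given prefix form an interval with lower end $x^{j-1}$. A record attains the upper end exactly when the $j$th changed factor equals $1$, that is, when $x^{d+j}=x^{d+j-1}$. For some common prefix the two upper ends differ. Let $r$ and $r'$ attain them. A set $\Gamma_\rho$ containing both would have two different upper ends for that prefix.

Start with the set of all $d!$ orders. While the remaining orders do not all have the same $\Gamma_\pi$, choose $r$ and $r'$ as above. One of these records belongs to at least one, and at most half, of the remaining orders. Select it, and keep only those orders. The process ends after at most $M-1$ selections. All orders containing the selected records then have the same set $\Gamma$, and there is at least one such order.

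By (7) with the models exchanged, some $\hat\Gamma_\tau$ contains the selected records. Add any other record of $\hat\Gamma_\tau$ and apply (7). The added record must lie in $\Gamma$, which proves (8).

In either case, relabel so that $\tau$ and $\pi$ in (8) are the identity. Let $\psi(v)$ be the unique state with the same record as $v$. The map $\psi$ is continuous, since the record is a continuous injective function on a compact space. Frame $d$ gives $\hat g=g\circ\psi$.

The value $\psi(v)_j$ is determined by frames $1,\dots,j$, which depend only on $v_{\le j}$. Reading backwards from $b$, it is also determined by frames $2d-1,\dots,d+j-1$, which depend only on $v_{\ge j}$. It therefore depends only on $v_j$.

Exchanging the models gives a continuous coordinate-wise $\chi$ with $g=\hat g\circ\chi$. The map $(\psi\circ\chi)^{d!}$ preserves $g$, fixes $a$, and has trivial permutation. It maps each line through $a$ into itself, and by injectivity it fixes these lines pointwise. Being coordinate-wise, it is the identity. The same holds for $(\chi\circ\psi)^{d!}$. So $\psi$ is a homeomorphism, which proves (c). ∎

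## B Remaining proofs

**Proof of Proposition 1.** Consider $e$ independent linear equations on values and derivatives of $g$ at distinct points, where the points depend smoothly on fewer than $e$ parameters. The set of $g$ satisfying the equations for some parameter value is a countable union of closed sets, as one sees by restricting the parameters to compact sets.

This set also has empty interior. Polynomials of sufficiently high fixed degree, trigonometric in the circular factors, interpolate the values and derivatives involved. For fixed $g$, the polynomials $P$ for which $g+P$ satisfies the equations form a smooth family of affine subspaces of codimension $e$. The family has fewer than $e$ parameters, so its union is null. The set of such $g$ is therefore meagre.

Each failure produces one of finitely many such systems for the first component of $g$.

- If (R) fails, the zeros of the derivative along some line accumulate at a point. The first $d+1$ derivatives along the line vanish there. This gives $d+1$ equations and $d$ parameters.
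- If a nontrivial $\theta$ preserves $g$, choose a box disjoint from its image, and a grid in it with five values per factor. The identities $g(\theta(z))=g(z)$ give $5^d$ equations and $10d<5^d$ parameters.
- If two parallel restrictions agree on an open set, their derivatives of orders $0,\dots,d+1$ in another factor agree at a point. This gives $d+2$ equations and $d+1$ parameters.
- For $m=1$ on a torus, suppose the extremes are not anchors. Then two distinct critical points share a value or a coordinate. This gives $2d+1$ equations and $2d$ parameters, or $2d$ equations and $2d-1$ parameters. ∎

**Proof of Theorem 2.** Let $\mu$ be the law of $z^0$. Every mixed moment of the noiseless frames has the form
$$\int K^{e_0}M_1K^{e_1}M_2\cdots K^{e_{J-1}}M_J\mathbf 1\,d\mu,$$
where $e_j\ge0$ and each $M_j$ multiplies by a component of $g$. If $e_1,\dots,e_{J-1}\ge1$, the factors of this product refer to distinct times. By conditional independence, the integral equals the corresponding moment of the $y^t$. It is then the same in both models.

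In general, replace each $K^{e_j}$ with $j\ge1$ and $e_j=0$ by $I-(I-K)^r$. This is a linear combination of positive powers of $K$, with coefficients independent of the model. The modified integrals therefore agree. By (P), they converge to the original integrals as $r\to\infty$. The noiseless frames are bounded, so their moments determine their law.

It remains to check the two examples of (P). If the chain stays in place with probability at least $h>1/2$, then $\|I-K\|\le2(1-h)<1$. For a resampling model, let $E_i$ average over factor $i$, and put $\Pi_B=\prod_{i\in B}(I-E_i)\prod_{i\notin B}E_i$. These bounded operators sum to $I$. They satisfy $K\Pi_B=\lambda_B\Pi_B$, where $\lambda_B=\Pr(A\cap B=\emptyset)\in[p(\emptyset),1]$. Hence
$$(I-K)^r=\sum_{B\subseteq[d]}(1-\lambda_B)^r\,\Pi_B\to0.\qquad∎$$

**Proof of Theorem 3.** Transport the second model by $\psi$. Both models are now resampling models with decoder $g$, and their marginals are atomless with full support. Given a covering word, the states $z^0$ and $z^n$ and the free runs are independent. In the notation of Step 1,
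$$\frac{P_\varepsilon}{\Pr(z^0\in U_\varepsilon)\Pr(z^0\in V_\varepsilon)}\ \longrightarrow\ \eta_n=\sum_{w\text{ covering}}\Big(\prod_tp(A_t)\Big)\eta_w$$
weakly, where $\eta_w$ is the law of $G_w$ when each free run is drawn from its factor's marginal. The left side is observable, so $\eta_n$ is the same in both models for $n\le d+1$.

A frame containing a free run has an atomless law, by injectivity on lines. A frame without a free run is the image of a vertex, which its value identifies. So for an ordered partition $(A_1,\dots,A_n)$ of $[d]$, the corresponding sequence of vertex values has mass $\prod_tp(A_t)$. In particular, $q=\prod_ip(\{i\})>0$ is identified.

Next take $n=d+1$. Require that frame $1$ is not a vertex value, and that frame $2$ shows the vertex differing from $a$ only in factor $i$. Require the later frames to show the vertices obtained by changing the other factors one by one, in a fixed order. Only the word that changes $i$ twice and then the other factors in that order contributes. On this event, the distribution of frame $1$ under $\eta_{d+1}$ is $q\,p(\{i\})$ times the image of $\mu_i$ under the injective map $s\mapsto g(s,a_{-i})$. This identifies $p(\{i\})$ and $\mu_i$.

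Finally, the partition consisting of a nonempty set $A$ and singletons identifies $p(A)$. Normalization gives $p(\emptyset)$. ∎

**Proof of Proposition 2.** Choose nonzero smooth functions $V_1$ and $V_2$ that change sign under every transposition of coordinates. Take them with compact supports in $(0,\tfrac12)^d$ and $(\tfrac12,1)^d$, respectively. A symmetric bump function times $\prod_{i<j}(z_i-z_j)$ will do. For small $\delta>0$, the decoders
$$g_\pm(z)=\sum_iz_i+\delta\big(V_1(z)\pm V_2(z)\big)$$
have positive partial derivatives.

Condition on the word of a path with $d-1$ frames. It has $d-2$ steps, so two factors $i,j$ never change. Swap their values in every frame if both exceed $\tfrac12$, and otherwise do nothing. This operation preserves the law of the path. In the first case, $V_1$ vanishes along the path and $V_2$ changes sign. In the second case, $V_2$ vanishes along the path. So the frames of the new path under $g_+$ equal those of the old path under $g_-$, and the two laws agree.

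Suppose $g_-=g_+\circ\psi$ for a coordinate-wise homeomorphism $\psi$. Then $\psi$ fixes the unique minimizer $0$, so it maps coordinate axes to coordinate axes. On each axis both decoders equal the coordinate, so $\psi$ is just a permutation $\pi$ of the coordinates. It follows that $V_1-V_2=\operatorname{sgn}(\pi)(V_1+V_2)$. This is impossible, since $V_1$ and $V_2$ are both nonzero. ∎
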